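# Collaborative online ranking with unknown task groups: the per-task cost under ℓₚ margins and its conditional optimality

Claude

*Autonomous unpublished manuscript*

## Abstract

Ranking tasks that come from different users tend to be related in groups, and the groups are seldom known. We ask how much a polynomial-time online ranker can gain from them. Suppose that instances have $\ell_p$ norm at most 1, where $2\le p\le\infty$, and that the vectors a task shares with its groups have total dual norm at most $U$ at margin 1. Learning separately costs about $U^2$ per task. We give a deterministic algorithm whose rank loss is $\tilde O(U^{2p/(p+1)})$ per task, plus terms for the comparator's hinge loss, the personal parameters and a one-time $\mathrm{poly}(U)$ cost per group. The groups may be disjoint, nested or overlapping, and the data may be adversarial. Assuming the bipartite planted clique conjecture, the exponent $2p/(p+1)$ is optimal for every $p$ when groups may overlap. For $p=\infty$, the standard planted clique conjecture rules out any polynomial gain even for disjoint clusters. For disjoint clusters and finite $p$, we support the same exponent with a low-degree lower bound.

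**Keywords** Ordinal ranking · Online learning · Multitask learning · Planted clique

## 1 Introduction

Many services ask their users to grade items on a short ordered scale and then try to predict the next grade. An online ranker such as PRank [10] does this with a weight vector and a set of thresholds. It is charged the distance between the predicted and true grades, which is called the rank loss. Each user defines a separate task and supplies few grades, so it is natural to learn from the other users too.

Li et al. [20] do so by writing each task's weight vector as the sum of one global vector and one personal vector. Their regret bound charges for the global vector once per task, so it does not establish a gain over separate learning. They close by calling for methods that handle unequal relatedness, clusters and hierarchies. This raises a basic question. When tasks are related through groups that nobody has identified, how much of the cost of learning can an efficient algorithm share among them?

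We study the question for all $p$-norm geometries between those of the Perceptron ($p=2$) and Winnow ($p=\infty$). A single task with weight norm $U$ and margin 1 costs about $U^2$ mistakes [16,21]. If $N$ tasks with two ranks form $K$ unknown clusters, Weighted Majority [22] over all cluster assignments makes $\tilde O(KU^2)+O(N\log K)$ mistakes, in exponential time. Neither benchmark depends on $p$ beyond logarithmic factors. Our bounds for efficient collaboration do depend on it, through the exponent

$$\rho=\frac{2p}{p+1}\qquad(\rho=2\text{ for }p=\infty).$$

We prove four results.

- **An algorithm** (Theorem 1). In polynomial time, the per-task cost can be reduced to $\tilde O(U^\rho)$, for any number of unknown groups. For fixed even $p$, the one-time cost per cluster is $\tilde O(U^2)$, which is optimal up to logarithms.
- **A matching lower bound** (Theorem 2). Under the bipartite planted clique conjecture, the exponent $\rho$ cannot be lowered for overlapping groups, whatever polynomial in $U$ is allowed per group.
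- **No gain in the geometry of Winnow** (Theorem 3). Under the standard planted clique conjecture, the exponent 2 cannot be lowered for $p=\infty$, even for disjoint clusters.
- **Evidence for the remaining case** (Theorem 4). Lowering $\rho$ for disjoint clusters at finite $p$ would solve a testing problem on which low-degree polynomials provably fail. We do not have a reduction from a standard conjecture in this case.

Section 2 discusses earlier work and Section 3 fixes the model. Section 4 presents the algorithm, Section 5 the lower bounds and Section 6 the conclusions. All proofs are in the Appendix.

## 2 Related work

Cavallanti et al. [7] analyze multitask Perceptrons with a given task-interaction matrix, and Saha et al. [23] estimate that matrix online. Christiano [9] obtains guarantees for every subset of users in prediction with finitely many experts. Herbster et al. [17] treat unknown shared hypotheses in a Hilbert space, but their efficient algorithm requires each hypothesis to take the values $\pm1$ on the instances of all tasks. Kong et al. [18] cluster regression tasks by pairwise inner products, under isotropic sub-Gaussian designs. For $p>2$, we know of no earlier polynomial-time bound below $U^2$ per task that covers arbitrary data and any number of groups.

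On the negative side, Deng and Qiao [12] show that empirical risk minimization over clustered tasks is NP-hard, which leaves improper learners open. Bairaktari et al. [3] separate multitask from attribute-efficient learning with a purpose-built concept class. Assos et al. [2] use a hidden-clique reduction for tracking a few comparators in online convex optimization. Our lower bounds concern ordinary linear classifiers and allow arbitrary predictions.

Several of our tools are borrowed. The potential comes from balancing games [24] and defensive forecasting [25]. Orthogonalizing the updates is related to the second-order Perceptron [8] and the Gram–Schmidt walk [4]. Private coordinates for examples appear in [15], and our dyadic decomposition of time is the Rademacher–Menshov argument.

The reductions turn a learner into a test, as in [11], and use the Gaussian rejection kernel of [6]. Our main hard instance resembles sparse coding just beyond the square-root sparsity range of [1]. The low-degree calculation follows [14,19].

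## 3 Problem setting

There are $N$ tasks, $k$ ranks and $T$ rounds. In round $t$, the learner receives a task $i_t$ and an instance $x_t\in\mathbb R^d$ with $\|x_t\|_p\le1$. It predicts $\hat y_t\in[k]$ and then sees $y_t\in[k]$. Tasks may be interleaved arbitrarily. Let $1/p+1/q=1$. The rank loss on a set $H$ of tasks is

$$R_H=\sum_{t:\,i_t\in H}|\hat y_t-y_t|.$$

A *group model* on $H$ consists of sets $C_1,\dots,C_K\subseteq H$, shared vectors $u_g$, personal vectors $v^i$ and personal thresholds $b^i\in\mathbb R^{k-1}$. Task $i$ has the weight vector

$$w^i=v^i+\sum_{g:\,i\in C_g}u_g .$$

We require consecutive thresholds to increase by at least 1. This is automatic for a task that uses every rank with margin 1. The size of the model is measured by

$$U=\max_{i\in H}\sum_{g:\,i\in C_g}\|u_g\|_q,\quad S=\sum_g\|u_g\|_q,\quad Q=\sum_{i\in H}\|v^i\|_q^2,\quad B=\sum_{i\in H}\|b^i\|_\infty .$$

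Put $l_t[\tau]=1$ if $\tau<y_t$ and $l_t[\tau]=-1$ otherwise. As in [20], the hinge loss is

$$\ell_t=\sum_{\tau=1}^{k-1}\max\{0,\,1-l_t[\tau](w^{i_t}\cdot x_t-b^{i_t}[\tau])\},\qquad \mathcal L_H=\sum_{t:\,i_t\in H}\ell_t .$$

One group containing all tasks gives the weight model of [20]. Disjoint groups give clusters. Nested groups give a hierarchy, in which $U$ is the longest root-to-leaf length and $S$ is the total length. Overlapping groups let two tasks share any fraction of their weights.

## 4 Collaborative online ranking

Fix an even integer $r$ with $2\le r\le p$. Set $L=\lceil c_r\ln(2kdNT)\rceil$ and $\lambda=36L^2$, where $c_r$ is a sufficiently large constant depending only on $r$.

### 4.1 Orthogonalized updates

Order the coordinates of $x$ by decreasing magnitude. For $n_j=2^j\le d$, let $f^j(x)$ retain the entries in positions $n_j,\dots,2n_j-1$ of this order, multiplied by $n_j^{1/p}$, with zeros elsewhere. The $n$th largest magnitude is at most $n^{-1/p}$, so

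$$x=\sum_j n_j^{-1/p}f^j(x),\qquad \|f^j(x)\|_\infty\le1,\qquad \|f^j(x)\|_2^2\le n_j. \tag{1}$$

For $\tau\in[k-1]$, let $\psi(\tau)$ be the 0/1 vector that marks the dyadic subintervals of $[2^{\lceil\log_2k\rceil}]$ containing $\tau$. We represent the comparison of $x_t$ with threshold $\tau$ by

$$z_t=\Big(\big(n_j^{-1/2}f^j(x_t)\big)_j,\ \psi(\tau),\ \sqrt\lambda\,e_t\Big).$$

The last block gives each round a *private coordinate*. Note that $\|z_t\|_2^2\le\Lambda:=\lambda+2L\le2\lambda$.

Let $z_t^\perp$ be the component of $z_t$ orthogonal to the vectors already stored for task $i_t$. Let $\delta_t^j$ be its $j$th instance block multiplied by $n_j^{1/2}$. Each task keeps vectors $\theta_i^j\in\mathbb R^d$, initially zero. An *update* $(\tau_t,\sigma_t)$, with $\sigma_t=\pm1$, stores $z_t$ and adds $\sigma_t\delta_t^j$ to every $\theta_{i_t}^j$. We write $\mathcal M_i$ for the rounds in which task $i$ is updated.

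### 4.2 Collaboration through higher-order correlations

If many tasks share a vector and all keep erring, their updates must become correlated. The algorithm predicts so that its mistakes keep the correlations small. It monitors the following quantities:

- (a) for each round $s$, the sum $\sum_{t>s}\sigma_tz_t^\perp[s]$ over later updates, in private coordinate $s$;
- (b) for each task $i$, every $\psi$-coordinate of $\sum_{t\in\mathcal M_i}\sigma_tz_t^\perp$;
- (c) every coordinate of every $\theta_i^j$;
- (d) for each $j$ and each set $G$ of $r$ tasks, the correlation $Z_G^j=\sum_{a=1}^d\prod_{i\in G}\theta_i^j[a]$.

An update changes a monitored quantity $Z$ by $\sigma_t\Delta_Z$, where $\Delta_Z$ does not depend on $\sigma_t$. Let $V_Z$ be the sum of its squared changes so far, and define

$$\Phi=\sum_Z\ \sum_{v\in\{1,2,4,\dots,2^L\}}\cosh\!\big(\sqrt{2L/v}\,Z\big)\,e^{-LV_Z/v}. \tag{2}$$

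Every change has magnitude at most $d(T\sqrt{\Lambda d})^r$. For large $c_r$, therefore, every $V_Z$ is at most $2^L$, and (2) has at most $e^L/2$ terms.

**ALGORITHM 1: Collaborative Online Ranking with Unknown Groups**

1. **Input:** $p,r,N,k,d,T$.
2. **For** $t=1,\dots,T$:
   - Receive $(i_t,x_t)$.
   - For each $\tau\in[k-1]$, compute the potential $\Phi^+(\tau)$ that the update $(\tau,+1)$ would produce.
   - Predict the smallest $\tau$ with $\Phi^+(\tau)\le\Phi$, or $k$ if there is none.
   - If $y_t>\hat y_t$, update with $(\hat y_t,+1)$. If $y_t<\hat y_t$, update with $(\hat y_t-1,-1)$.

The algorithm uses $N^r\,\mathrm{poly}(d,k,T,\log N)$ real operations. It is told nothing about the groups or the norms of their vectors.

### 4.3 The rank-loss bound

Below, $\tilde O$ hides powers of $L$ and constants, both depending only on $r$. The proof is in Appendix A.1.

**Theorem 1** *On every sequence, simultaneously for all $H\subseteq[N]$ and all group models on $H$, Algorithm 1 satisfies*

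$$R_H\le4\mathcal L_H+\tilde O\Big(U^{\rho(1+1/r)-1}S+Q+B+|H|\,U^{\rho}\Big).$$

**Remark** Tasks outside $H$ may behave arbitrarily. With $r=2$, the one-time cost per group is at most $\tilde O(U^3)$ for every $p$ and $U\ge1$.

Now let $p$ be even and $r=p$. Suppose that the tasks form $K$ clusters with no personal vectors, zero hinge loss and thresholds of magnitude at most $U$. The bound becomes

$$\tilde O\big(KU^2+NU^{2p/(p+1)}\big).$$

The first term is necessary even when the clusters are known. Indeed, by (11) below, vectors of norm $U$ realize every labeling of $\Omega(U^2)$ instances.

## 5 Hardness results

### 5.1 Assumptions

The *planted clique conjecture* (PC) says that no randomized polynomial-time test, with error tending to zero, distinguishes $G(n,1/2)$ from the same graph with a random planted clique of size $o(\sqrt n)$.

The *bipartite planted clique conjecture* (BPC) [5] makes the same claim for a uniform $n_0\times m_0$ sign matrix with a random planted all-ones submatrix. Here $n_0$ and $m_0$ are polynomially related, and the submatrix has $o(\sqrt{n_0})$ rows and $o(\sqrt{m_0})$ columns.

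All our lower bounds use two ranks, written as $\pm1$, with zero thresholds, $H=[N]$ and zero hinge loss. The learner may be randomized and may predict in any way. It may also be given upper bounds on the model parameters.

### 5.2 Overlapping groups

**Theorem 2** *Assume BPC. Fix $p\in[2,\infty]$, $\varepsilon>0$ and $c\ge0$. No polynomial-time learner makes at most*

$$(dNT)^{o(1)}\big(U^cS+Q+NU^{\rho-\varepsilon}\big) \tag{3}$$

*mistakes in expectation on every sequence that has a group model of zero hinge loss.*

**Remark** A planted submatrix supplies only one weak group, which is too little to determine any label. The proof in Appendix A.2 adds many groups of its own, drawn from the same distribution. A successful learner must exploit these groups on average, so by symmetry it also exploits the planted one.

Each task in these sequences belongs to polynomially many groups. An exponential-time learner errs on only a vanishing fraction of their labels.

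### 5.3 Disjoint clusters

Call a sequence *$(K,U)$-clustered* if there are $K$ vectors of $\ell_q$ norm at most $U$ such that each task is separated with margin 1 by one of them. Consider learners whose expected number of mistakes on every such sequence is at most

$$(dNT)^{o(1)}\big(KU^c+NU^{\rho-\varepsilon}\big). \tag{4}$$

The next two results are proved in Appendix A.3.

**Theorem 3** *Assume PC and let $p=\infty$. For no $\varepsilon>0$ and $c\ge0$ does a polynomial-time learner achieve (4).*

**Theorem 4** *Fix $p\in[2,\infty)$, $\varepsilon>0$ and $c\ge0$. There are distributions $P_0,P_1$ on $\mathbb R^{\mathrm{poly}(n)}$, with $P_0$ standard Gaussian, that have two properties.*

1. *A polynomial-time learner achieving (4) distinguishes them in polynomial time with error $o(1)$.*
2. *Every polynomial $F$ of degree at most $n$ satisfies $|\mathbb E_1F-\mathbb E_0F|\le O(n^{-1/2})\sqrt{\mathrm{Var}_0F}$.*

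## 6 Conclusions

Unknown clusters, hierarchies and overlapping groups can all be exploited by one polynomial-time online ranker, at a per-task cost of $\tilde O(U^{2p/(p+1)})$. Under BPC this exponent is optimal for overlapping groups. Under PC there is no polynomial gain at $p=\infty$, even for disjoint clusters.

Three questions remain open. We have not derived Theorem 4's barrier from a standard conjecture. We do not know the best per-group cost when $p$ is not an even integer. Finally, our lower bounds concern one-time costs that grow linearly with the number of groups, and they do not exclude gains from larger one-time costs.

## A Appendix

### A.1 Proof of Theorem 1

Write $\lesssim$ for an inequality up to the factors hidden by $\tilde O$. Let $m_i=|\mathcal M_i|$ at the end of the sequence, and let $m_C=\sum_{i\in C}m_i$.

**Step 1: the monitored quantities stay small.** We have

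$$\cosh(a+b)+\cosh(a-b)=2\cosh a\cosh b\le2e^{b^2/2}\cosh a.$$

So the potentials after the two possible updates at $\tau$ satisfy $\Phi^+(\tau)+\Phi^-(\tau)\le2\Phi$. If $y_t>\hat y_t$, then $\Phi^+(\hat y_t)\le\Phi$ by the prediction rule. If $y_t<\hat y_t$, then $\Phi^+(\hat y_t-1)>\Phi$, and hence $\Phi^-(\hat y_t-1)<\Phi$.

Thus $\Phi$ never increases and stays at most $e^L/2$. Taking the smallest $v\ge V_Z$ in (2) gives, at all times,

$$|Z|\le2\sqrt{L\max\{V_Z,1\}}. \tag{5}$$

**Step 2: consequences of orthogonality.** The vectors $z_t^\perp$, $t\in\mathcal M_i$, are orthogonal and have squared norm at most $\Lambda$. Therefore, for every vector $v$ and every set $I$ of rounds,

$$\sum_{t\in\mathcal M_i}(z_t^\perp\cdot v)^2\le\Lambda\|v\|_2^2,\qquad \Big\|\sum_{t\in\mathcal M_i\cap I}\sigma_t\delta_t^j\Big\|_2^2\le\Lambda n_j|\mathcal M_i\cap I|. \tag{6}$$

For $s\in\mathcal M_i$, private coordinate $s$ is used only by task $i$, and only from round $s$ on. Moreover $z_s^\perp[s]=\sqrt\lambda$. By (6), quantity (a) has $V_Z\le\Lambda-\lambda=2L$. By (5), its magnitude is at most $3L=\sqrt\lambda/2$.

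Any $z$ in the span of task $i$'s stored vectors equals $\sum_{s\in\mathcal M_i}\lambda^{-1/2}z[s]\,z_s$. It follows that

$$\sum_{t\in\mathcal M_i}\sigma_tz_t^\perp=\sum_{s\in\mathcal M_i}\omega_s\sigma_sz_s\qquad\text{with }\tfrac12\le\omega_s\le\tfrac32. \tag{7}$$

The same expansion gives

$$\delta_t^j[a]=\sum_{s\in\mathcal M_i}\lambda^{-1/2}z_t^\perp[s]\,f^j(x_s)[a].$$

By (1) and (6), quantity (c) has $V_Z\le\Lambda m_i/\lambda\le2m_i$. Hence, at all times,

$$\|\theta_i^j\|_\infty^2\le8Lm_i,\qquad \|\theta_i^j\|_2^2\le\Lambda n_jm_i. \tag{8}$$

**Step 3: correlations of $r$ tasks.** Fix $j$, $G$ and $i\in G$. Let $\Pi(t)$ be the coordinatewise product of the vectors $\theta_{i'}^j$, $i'\in G\setminus\{i\}$, after round $t$. Then $\Pi(0)=0$, and an update of task $i$ changes $Z_G^j$ by $\sigma_t\delta_t^j\cdot\Pi(t-1)$.

For a dyadic interval $I\subseteq[T]$, let $\Pi_I$ be the change of $\Pi$ over $I$. Every initial segment of rounds is a disjoint union of at most $L$ dyadic intervals. Cauchy–Schwarz and (6) give

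$$\sum_{t\in\mathcal M_i}(\delta_t^j\cdot\Pi(t-1))^2\le L\sum_I\sum_{t\in\mathcal M_i}(\delta_t^j\cdot\Pi_I)^2\le L\Lambda n_j\sum_I\|\Pi_I\|_2^2 .$$

Expand $\Pi_I$ by changing one factor at a time. Bound the changed factor by (6) and the other factors by the first part of (8). This gives

$$\|\Pi_I\|_2^2\lesssim n_j\sum_{i'\in G\setminus\{i\}}|\mathcal M_{i'}\cap I|\prod_{i''\in G\setminus\{i,i'\}}m_{i''}.$$

Each round lies in at most $L$ dyadic intervals. So $Z_G^j$ has $V_Z\lesssim n_j^2\sum_{i\in G}\prod_{i'\in G\setminus\{i\}}m_{i'}$. Since $Z_G^j=0$ if some task of $G$ is never updated, (5) yields

$$|Z_G^j|\lesssim n_j\sum_{i\in G}\prod_{i'\in G\setminus\{i\}}\sqrt{m_{i'}}. \tag{9}$$

**Step 4: sums over a group.** Let $e_r$ be the elementary symmetric polynomial of degree $r$. We claim that every real vector $\xi$ satisfies

$$\Big(\sum_i\xi_i\Big)^r\le2\,r!\,e_r(\xi)+O_r(\|\xi\|_2^r).$$

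To see this, let $P_l=\sum_i\xi_i^l$ and use Newton's formula

$$r!\,e_r=\sum_{\pi\in S_r}\mathrm{sgn}(\pi)\prod_{\text{cycles }\gamma\text{ of }\pi}P_{|\gamma|}.$$

The identity permutation contributes $P_1^r$. Every other term has magnitude at most $|P_1|^f\|\xi\|_2^{r-f}$ for some $f\le r-2$. If $P_1^2\ge2\,r!\,\|\xi\|_2^2$, these terms total at most $P_1^r/2$. Otherwise every term is $O_r(\|\xi\|_2^r)$. This proves the claim.

Let $|C|=J$ and $\theta_C^j=\sum_{i\in C}\theta_i^j$. Apply the claim in each coordinate and sum. By (9), (8) and $\sum_{i\in C}\sqrt{m_i}\le\sqrt{Jm_C}$,

$$\|\theta_C^j\|_r^r\lesssim\sum_{G\subseteq C}|Z_G^j|+\sum_a\Big(\sum_{i\in C}\theta_i^j[a]^2\Big)^{r/2}\lesssim n_j\Big(J(Jm_C)^{(r-1)/2}+m_C^{r/2}\Big).$$

Also $\|\theta_C^j\|_\infty\lesssim\sqrt{Jm_C}$. By (1) and (7),

$$\Theta_i:=\sum_jn_j^{-1/p}\theta_i^j=\sum_{s\in\mathcal M_i}\omega_s\sigma_sx_s .$$

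The inequality $\|\cdot\|_p\le\|\cdot\|_r^{r/p}\|\cdot\|_\infty^{1-r/p}$, together with $1/\rho=1/2+1/(2p)$, now gives

$$\Big\|\sum_{i\in C}\Theta_i\Big\|_p\lesssim J^{(1-r/p)/2}\,m_C^{1/2}+J^{1/\rho}\,m_C^{1-1/\rho}. \tag{10}$$

In particular, $\|\Theta_i\|_p\lesssim\sqrt{m_i}$.

**Step 5: the margin.** Consecutive thresholds differ by at least 1, so each update $s$ of a task $i\in H$ satisfies

$$\sigma_s(w^i\cdot x_s-b^i[\tau_s])\ge|y_s-\hat y_s|-\ell_s .$$

The increasing sequence $b^i$ is a constant plus step functions of total height at most $2\|b^i\|_\infty$. Each step is a sum of at most $L$ dyadic indicators. Hence $b^i[\tau]=\tilde b\cdot\psi(\tau)$ with $\|\tilde b\|_1\le3L\|b^i\|_\infty$.

By (7), the quantities (b) are the coordinates of $\sum_s\omega_s\sigma_s\psi(\tau_s)$. By (6), each has $V_Z\le\Lambda$. Therefore $|\sum_s\omega_s\sigma_sb^i[\tau_s]|\lesssim\|b^i\|_\infty$. Summing the margin inequalities with weights $\omega_s$ gives

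$$\tfrac12R_H-\tfrac32\mathcal L_H\le\sum_gu_g\cdot\sum_{i\in C_g}\Theta_i+\sum_{i\in H}v^i\cdot\Theta_i+\tilde O(B).$$

The personal terms are $\lesssim\sqrt{QR_H}$. For the shared terms, note that

$$\sum_g\|u_g\|_q|C_g|\le U|H|,\qquad \sum_g\|u_g\|_q\,m_{C_g}\le UR_H.$$

By (10) and Hölder's inequality, the shared terms are

$$\lesssim\Big(S^{r/p}(U|H|)^{1-r/p}\,UR_H\Big)^{1/2}+U|H|^{1/\rho}R_H^{1-1/\rho}.$$

Put $W=U^{\rho(1+1/r)-1}S+Q+|H|U^\rho$. Since $\rho(1+1/p)=2$,

$$S^{r/p}(U|H|)^{1-r/p}U=\big(U^{\rho(1+1/r)-1}S\big)^{r/p}\big(|H|U^\rho\big)^{1-r/p}\le W .$$

Consequently,

$$R_H\le3\mathcal L_H+\tilde O\big(\sqrt{WR_H}+W^{1/\rho}R_H^{1-1/\rho}+B\big)\le3\mathcal L_H+\tfrac14R_H+\tilde O(W+B),$$

by Young's inequality. Rearranging proves the theorem. ∎

### A.2 Proof of Theorem 2

We use two facts, here and in A.3. First, drawing $s$ balls with or without replacement from a two-color urn of $n$ balls gives distributions at total variation distance at most $4s/n$ [13].

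Second, let $m$ be a power of two and let $h_1,\dots,h_m\in\{\pm1\}^m$ be the rows of a Hadamard matrix. Put $x_t=m^{-1/p}h_t$, so that $\|x_t\|_p=1$. For every $\chi\in\mathbb R^m$, the vector $v=m^{1/p-1}\sum_t\chi_th_t$ satisfies

$$v\cdot x_t=\chi_t,\qquad \|v\|_q\le m^{1/q-1/2}\|v\|_2=\|\chi\|_2. \tag{11}$$

Suppose that a learner achieves (3), and assume without loss of generality that $\varepsilon\le1$. Let $n\to\infty$ through powers of two, and put

$$D=\lceil23/\varepsilon\rceil,\qquad d=m=n^{2D},\qquad U=2n^{11+D(1+1/p)}.$$

Choose a constant integer $E$ such that $J=n^E\ge\max\{m,U^{c+1}\}$. Set

$$N=n^{2E+14},\quad\alpha=J/N,\quad\beta=n^{-D-7},\quad K=n^4/(\alpha\beta),\quad\mu=1/n .$$

**Step 1: a random sequence.** Draw $K$ independent groups. Group $g$ consists of:

- a set $C_g$ containing each task independently with probability $\alpha$;
- a set $A_g$ containing each coordinate independently with probability $\beta$;
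- uniform signs $\xi_g\in\{\pm1\}^m$.

Let $s_i=\sum_{g:\,i\in C_g}\xi_g\odot\mathbf 1_{A_g}$, where $\odot$ is the coordinatewise product. Draw independent noise vectors $\zeta_i\sim\mathcal N(0,I_m)$. Write $\bar s_{it}=h_t\cdot s_i/\sqrt m$ and $\bar\zeta_{it}=h_t\cdot\zeta_i/\sqrt m$. The $\bar\zeta_{it}$ are independent standard Gaussians.

Present the tasks in order. Task $i$ receives $x_1,\dots,x_m$, with labels

$$y_{it}=\mathrm{sign}(\mu\bar s_{it}+\bar\zeta_{it}).$$

**Step 2: the learner makes $o(Nm)$ mistakes.** Let $\mathcal E$ be the event that all $|A_g|$, and the numbers of groups of all tasks, lie within a factor 2 of their means. These means are $n^{D-7}$ and $n^{D+11}$. Chernoff bounds give $\Pr(\mathcal E)=1-o(1)$.

Take $u_g=\mu m^{1/p-1/2}\,\xi_g\odot\mathbf 1_{A_g}$. The shared part of task $i$ then has score $\mu\bar s_{it}$ on $x_t$. On $\mathcal E$ we have $\|u_g\|_q\le n^{D/p}$. So the model respects the bound $U$, and $S\le UN/J$.

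On $\mathcal E$, conditionally on the sets, $\sqrt m\,\bar s_{it}$ is a sum of between $n^4m/4$ and $4n^4m$ independent signs. The largest atom of a sum of $M$ signs is $O(M^{-1/2})$. Hence

$$\Pr(|\mu\bar s_{it}|\le z\mid\mathcal E)=O(z/n)\qquad\text{for }z\ge1.$$

Use (11) to define $v^i$ from the corrections $\chi_{it}=y_{it}\max\{0,1-y_{it}\mu\bar s_{it}\}$. The resulting model has zero hinge loss. A correction is nonzero only if $|\mu\bar s_{it}|\le1+|\bar\zeta_{it}|$, and its magnitude is at most $1+|\bar\zeta_{it}|$. Thus, given $\mathcal E$, both $\Pr(\chi_{it}\ne0)$ and $\mathbb E\chi_{it}^2$ are $O(1/n)$. By Markov's inequality, $Q\le Nm/\sqrt n$ with probability $1-o(1)$.

Finally, $U^cS\le N$ and $U^{\rho-\varepsilon}\le4n^{22+2D-D\varepsilon}\le4m/n$. Given these parameter bounds, the learner makes $o(Nm)$ mistakes in expectation.

On $\mathcal E$, the shared part has a description of $\tilde O(Nn^{D+11})=o(Nm)$ bits and errs on an expected $O(1/n)$ fraction of the labels. Weighted Majority over all descriptions therefore justifies the last remark of Section 5.2.

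**Step 3: the predictions correlate with one group.** Let $\hat w_i=m^{-1/2}\sum_t\hat y_{it}h_t$, so that $\|\hat w_i\|_2^2=m$. Choose $i$, $t$ and a coordinate $a$ uniformly and independently.

Step 2 gives $\Pr(\hat y_{it}\bar s_{it}<0)=o(1)$. We have $\mathbb E\bar s_{it}^2=n^4$, and Khintchine's inequality gives $\mathbb E|\bar s_{it}|\ge(1-o(1))n^2/\sqrt{12}$. By orthogonality and Cauchy–Schwarz,

$$\mathbb E\big[\hat w_i[a]s_i[a]\big]=\mathbb E[\hat y_{it}\bar s_{it}]\ge\mathbb E|\bar s_{it}|-o(n^2)\ge n^2/4 .$$

Define $Y=\xi_1[a]\hat w_i[a]$ and $\mathcal P=\{i\in C_1,\ a\in A_1\}$. The learner's input depends symmetrically on the groups. So the left side equals $K\alpha\beta\,\mathbb E[Y\mid\mathcal P]=n^4\,\mathbb E[Y\mid\mathcal P]$.

Similarly, $n^4\,\mathbb E[Y^2\mid\mathcal P]=\mathbb E[\hat w_i[a]^2\,\Gamma]$, where $\Gamma$ counts the groups with $i\in C_g$ and $a\in A_g$. Here $\mathbb E\hat w_i[a]^2=1$ and $\hat w_i[a]^2\Gamma\le mK$, while $\Pr(\Gamma>2n^4)\le e^{-n^4/3}$. Therefore

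$$\mathbb E[Y\mid\mathcal P]\ge\frac1{4n^2},\qquad \mathbb E[Y^2\mid\mathcal P]\le3. \tag{12}$$

**Step 4: the test.** Consider a BPC matrix with $n^{2E+26}+1$ rows and $n^{2D+12}+1$ columns. Let the planted submatrix have $n^{E+12}+1$ rows and $n^{D+5}+1$ columns. These parameters are covered by the conjecture.

Let $\phi$ be the standard normal density. To *convert* an entry $+1$, draw from $\mathcal N(\mu,1)$. To convert an entry $-1$, draw from the density proportional to $\max\{0,2\phi(z)-\phi(z-\mu)\}$. The difference is negative only when $z>n\ln2$. So a uniform sign converts to within $e^{-\Omega(n^2)}$ of $\mathcal N(0,1)$ in total variation. We ignore this negligible error below.

For each entry $(i^*,a^*)$ equal to $+1$, run $n^{11}$ trials. Each trial uses fresh randomness and its own $N-1$ other rows and $m-1$ other columns. It proceeds as follows.

1. Insert row $i^*$ and column $a^*$ at uniform positions $i$ and $a$. Convert the resulting $N\times m$ matrix, obtaining rows $X_1,\dots,X_N$.
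2. Draw $\xi_1$ and groups $2,\dots,K$.
3. Run the learner, giving task $i'$ the labels
$$\mathrm{sign}\Big(h_t\cdot\Big(\xi_1\odot X_{i'}+\mu\sum_{g\ge2:\,i'\in C_g}\xi_g\odot\mathbf 1_{A_g}\Big)\Big).$$
4. Output $Y=\xi_1[a]\hat w_i[a]$, clipped to $[-n^3,n^3]$.

Declare "planted" if the average output is at least $1/(8n^2)$ for some $(i^*,a^*)$. The sampled reals matter only through these signs, so polynomial precision suffices.

**Step 5: the planted case.** Condition on a uniformly chosen planted entry $(i^*,a^*)$. Its trials use at most a $1/n$ fraction of the other rows and columns. By [13], up to total variation $O(1/n)$, these rows and columns are planted independently with probabilities $\alpha$ and $\beta$.

The trials are then independent copies of the experiment of Steps 1 and 3, conditioned on $\mathcal P$. By (12), clipping changes the mean by at most $3/n^3$. Hoeffding's inequality shows that the test accepts with probability $1-o(1)$.

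**Step 6: the null case.** Fix $(i^*,a^*)$ and condition on its entry being $+1$. Its trials are independent. Each is the experiment of Step 1 with only groups $2,\dots,K$, except that the single noise entry $\zeta_i[a]$ is shifted by $\mu\xi_1[a]$.

Let $\mathbb E'$ denote expectation without this shift. Under $\mathbb E'$, the triple $(i,a,\xi_1[a])$ is independent of the noise and the predictions. The shift has likelihood ratio $\exp(\mu\xi_1[a]\zeta_i[a]-\mu^2/2)$. Averaging over $\xi_1[a]$ gives

$$\mathbb EY=e^{-\mu^2/2}\,\mathbb E'\big[\hat w_i[a]\sinh(\mu\zeta_i[a])\big].$$

Each prediction $\hat y_{it}$ is independent of $\bar\zeta_{it}$, so

$$\mathbb E'\big[\hat w_i[a]\zeta_i[a]\big]=\mathbb E'[\hat y_{it}\bar\zeta_{it}]=0 .$$

The remainder $\sinh(\mu\zeta_i[a])-\mu\zeta_i[a]$ has $L^2$ norm $O(\mu^3)$, and $\mathbb E'\hat w_i[a]^2=1$. Hence $\mathbb EY=O(n^{-3})$.

Splitting at $|\zeta_i[a]|=n$ and using $\hat w_i[a]^2\le m$, we also have

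$$\mathbb EY^2\le\mathbb E'\big[\hat w_i[a]^2\cosh(\mu\zeta_i[a])\big]\le3.$$

So the clipped mean is $O(n^{-3})$ as well. By Hoeffding's inequality, the entry $(i^*,a^*)$ causes acceptance with probability $e^{-\Omega(n)}$. A union bound over the entries shows that the test has error $o(1)$, contradicting BPC. ∎

### A.3 Proofs of Theorems 3 and 4

Assume that $\varepsilon\le1$. Both proofs use a testing problem whose input is $2N_0$ tasks with $m$ examples each.

Under the null hypothesis, these are independent *noise tasks*, whose labels are uniform and independent of their instances. Under the alternative, a secret is drawn and each task is *marked* independently with probability $\alpha$. Unmarked tasks are noise tasks, and marked tasks are i.i.d. given the secret.

**Lemma 1** *Suppose that $N_0,d\le\mathrm{poly}(m)$, that $J=\alpha N_0\ge mU^c$, and that $1\le U^{\rho-\varepsilon}\le m^{1-\Omega(1)}$. Suppose that secrets and marked tasks can be sampled in polynomial time. Suppose also that, except with probability $m^{-\omega(1)}$, every instance has $\ell_p$ norm at most 1 and every task has a margin-1 separator of $\ell_q$ norm at most $U$, common to all marked tasks. Then a polynomial-time learner achieving (4) solves the testing problem with error $o(1)$.*

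*Proof* Keep a Poisson$(N_0)$ number of the supplied tasks. This number exceeds $2N_0$ with negligible probability. Add $N_0-1$ clusters, each with a fresh secret and Poisson$(J)$ marked tasks. Run the learner on all tasks in random order, and accept if some supplied task incurs at most $m/4$ mistakes.

Under the null hypothesis, each supplied task incurs Binomial$(m,1/2)$ mistakes. So the test accepts with probability $o(1)$.

Under the alternative, with high probability the sequence is $(3N_0,U)$-clustered and has $O(N_0J)$ tasks. By (4), the expected number of mistakes is $o(N_0Jm)$. Poisson thinning makes the supplied cluster exchangeable with the added ones, so its expected share is $o(Jm)$. It has at least $J/2$ tasks with high probability, and Markov's inequality finishes the proof. ∎

**Proof of Theorem 3.** Take an $n$-vertex graph with planted clique size $\lceil n^{1/3}\rceil$, and let $X$ be its $\pm1$ adjacency matrix. Choose a power of two $m=n^{\Theta(1)}$ small enough that $U=2\lceil\sqrt m\ln n\rceil$ satisfies $mU^{c+1}\le n^{0.1}$.

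Use $2N_0$ vertices as tasks, where $N_0=\lceil n^{0.9}\rceil$. From the remaining vertices, take $mU$ disjoint blocks of $\lceil n^{0.8}\rceil$ vertices as features. Index the blocks by $(a,l)\in[m]\times[U]$. By [13], we may treat the vertices used as belonging to the clique independently with probability $\alpha=\lceil n^{1/3}\rceil/n$. The secret is the set of features in the clique.

For task $i$, draw uniform labels $y_1,\dots,y_m$. Each sum $\sum_ty_th_t[a]$ is an even integer, and its magnitude is at most $U$ except with probability $n^{-\omega(1)}$. Write it as $\sum_{l=1}^U\chi_{a,l}$ with signs $\chi_{a,l}$, choosing arbitrary signs in the exceptional case. For a feature $j$ in block $(a,l)$, set

$$x_t[j]=h_t[a]\,\chi_{a,l}\,X_{ij}.$$

If $i$ is outside the clique, the entries $X_{ij}$ are uniform. The instances are then independent of the labels, so $i$ is a noise task.

Choose one feature with $X_{ij}=1$ in each block, and give it weight $1/m$. The resulting vector has $\ell_1$ norm $U$, and its score on $x_t$ is

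$$\frac1m\sum_ah_t[a]\sum_sy_sh_s[a]=y_t .$$

Such features exist except with negligible probability. Likewise, every block contains a clique vertex, and these vertices serve all marked tasks at once. Since $J\ge n^{0.2}$ and $U^{2-\varepsilon}\le m^{1-\varepsilon/3}$, Lemma 1 contradicts PC. ∎

**Proof of Theorem 4.** Put $D=\lceil4/\varepsilon\rceil$ and

$$m=n^{4D},\quad d=n^{4D+3},\quad\kappa=n^{2D+2},\quad\mu=n^{-D},\quad U=n^{3+2D(1+1/p)}.$$

Choose a fixed power $J\ge mU^c$ of $n$, and set $N_0=J^2$ and $\alpha=1/J$. The data are $2N_0$ batches of $m$ vectors in $\mathbb R^d$. Under $P_0$, all vectors are standard Gaussian.

Under $P_1$, split the coordinates into $\kappa$ equal blocks. The secret $w$ has one uniformly placed entry $\pm\kappa^{-1/2}$ in each block. In a marked batch, the component of each vector along $w$ is replaced by an independent uniform value in $[\mu,2\mu]$.

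*Part 1.* Turn each vector $g$ into the instance $x=yg/(nd^{1/p})$ with a fresh uniform label $y$. Then $\|x\|_p\le1$ except with negligible probability. Marked tasks share the separator $nd^{1/p}w/\mu$, whose norm is

$$nd^{1/p}\kappa^{1/2-1/p}/\mu\le U.$$

For a noise task, the $m\times d$ Gaussian matrix has least singular value at least $\sqrt d/2$, except with exponentially small probability. So some $v$ satisfies $v\cdot x=y$ on all its examples and has $\|v\|_2\le2nd^{1/p-1/2}\sqrt m$. It follows that $\|v\|_q\le2n\sqrt m\le U$. Finally, $U^{\rho-\varepsilon}\le n^{6+4D-2D\varepsilon}\le m/n^2$, so Lemma 1 applies.

*Part 2.* Let $a_j$ be the mean of the $j$th orthonormal Hermite polynomial on $[\mu,2\mu]$. Then $a_0=1$ and $a_1^2\le4\mu^2$. Cramér's inequality bounds every such polynomial at $z$ by $1.09e^{z^2/4}$, so $a_j^2\le2$. Define power series with nonnegative coefficients by

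$$f(z)=\sum_ja_j^2z^j,\qquad \Psi(z)=\big(1+\alpha^2(f(z)^m-1)\big)^{2N_0}=\sum_j\Psi_jz^j .$$

For one marked vector, the degree-$j$ parts of the likelihood ratios for secrets $w,w'$ have inner product $a_j^2(w\cdot w')^j$. By independence, the part of $dP_1/dP_0$ in degrees $1,\dots,n$ therefore has squared norm

$$\sum_{j=1}^n\Psi_j\,\mathbb E(w\cdot w')^j,$$

where $w,w'$ are independent secrets.

Let $\Gamma$ be the number of blocks in which their supports meet. It is binomial with mean $\kappa^2/d=n$, so $\mathbb E\Gamma^j\le(n+j)^j\le(2n)^j$ for $j\le n$. Since $|w\cdot w'|\le\Gamma/\kappa$, the squared norm is at most $\Psi(z_0)-1$, where $z_0=2n/\kappa$. Now

$$m(f(z_0)-1)\le4m\mu^2z_0+4mz_0^2=O(1/n).$$

As $\alpha^2N_0=1$, this gives $\Psi(z_0)-1=O(1/n)$. Cauchy–Schwarz completes the proof. ∎
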